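# Cycle to Commutator: What Graph Neural Networks of Any Order See beyond a Cycle Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing networks are blind to cycles, and one remedy is to fill a basis of the cycle space with cliques. A cycle basis records only homology, however, whereas covering spaces are governed by the fundamental group. This paper measures how much of the fundamental group of a clique complex is accessible to graph neural networks of arbitrary order. For every element $g$ of every group, the order needed to tell cycles with monodromy $g$ from contractible cycles lies between $c/4$ and $2c+1$, where $c$ is the depth of $g$ in the rational lower central series. Entire covering spaces can also be invisible. A finitely presented group is a deck group over graphs that look simply connected to arbitrarily high order if and only if its abelianization is finite. Every finitely presented perfect group is the exact fundamental group of such graphs.

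## 1 Introduction

Conventional graph neural networks (GNNs) see a graph through its universal covering tree (Krebs & Verbitsky, 2015; Xu et al., 2019; Bamberger, 2022). Since a tree has no cycles, Choi et al. (2023) proposed the Cy2C-GNN, which turns each member of a cycle basis into a clique. They asked how much homological structure such a network can absorb, and how it relates to other architectures.

Their diagnosis and their remedy use different invariants. Covers are classified by the fundamental group, and a cycle basis describes only its abelianization. After a whole basis has been filled with cliques, a graph may still have non-contractible cycles and infinitely many covers that preserve every clique. This paper asks whether any GNN can see that remainder.

We study the question for the whole Weisfeiler-Leman (WL) hierarchy, which bounds higher-order GNNs, subgraph GNNs, and topological networks with cells of bounded size. The contributions are as follows.

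1. **Order Is Commutator Depth:** The order needed to detect that a cover unrolls a cycle equals, up to an absolute constant factor, the rational commutator depth of its monodromy. This holds for all groups. (Theorem 3.3, Section 3)

2. **Invisible Covers:** Any normal subgroup with torsion abelianization can be hidden from all orders, under finite presentation hypotheses. For perfect subgroups, among others, both fundamental groups are prescribed exactly. (Theorem 4.1, Section 4)

3. **A Matching Converse:** Over a trivial, free, or more generally residually torsion-free nilpotent fundamental group, nothing else can be hidden. (Theorem 4.2 and Corollary 4.3, Section 4)

## 2 Related Works

**Graph Neural Networks (GNNs)** Graphs are finite, simple and connected, and may carry node labels. We describe the hierarchy by the game of Hella (1996).

**Definition 2.1.** Two players use $k$ pairs of pebbles on graphs $G$ and $H$. In each round Spoiler lifts a pair, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $f(v)$. We write $G\equiv_k H$ if Duplicator can ensure forever that the pebbled correspondence preserves equality, adjacency and labels.

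This is equivalence under the $(k-1)$-dimensional WL test (Cai et al., 1992). It characterizes indistinguishability by invariant networks of *order* $k$, with conventional GNNs at $k=2$ (Morris et al., 2019; Maron et al., 2019; Geerts & Reutter, 2022).

**Covering spaces** We regard every clique as filled.

**Definition 2.2.** The group $\pi(G)$ is the fundamental group of the clique complex of $G$. A cycle is *contractible* if it is trivial in $\pi(G)$. Its image under a homomorphism $\pi(G)\to\Gamma$ is its *monodromy*.

Surjections $\pi(G)\to\Gamma$ correspond to connected regular covers with deck group $\Gamma$ in which triangles lift to triangles. The largest such cover is the 3-local cover of Diestel et al. (2022).

**Improvements** Bodnar et al. (2021) pass messages on cells attached to a graph. Eitan et al. (2025) show that such networks confuse equally large complexes with a common cover, and design higher-order networks that remove some of these blind spots. Akbari et al. (2026) develop a WL hierarchy on complexes, and Ballester & Rieck (2023) compare WL tests with persistent homology. These works do not determine which non-abelian information about cycles the hierarchy can reach.

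Our lower bounds start from locally consistent linear equations (Cai et al., 1992; Atserias et al., 2009), including uniquely solvable ones (Gurevich & Shelah, 1996; Dawar & Khan, 2019). Those constructions hide information in finite abelian groups. The new step is to make them control arbitrary groups. Related commutator arguments occur for subdirect products (Bridson et al., 2013) and for powers of perfect groups (Bridson, 2022).

Our upper bounds combine the known ability of counting logic to do rational linear algebra (Holm, 2010) with theorems of Jennings (1955) and Stallings (1965).

## 3 GNNs and Commutators

Write $\gamma_1\Gamma=\Gamma$ and $\gamma_{c+1}\Gamma=[\gamma_c\Gamma,\Gamma]$.

**Definition 3.1.** The *depth* of $g\in\Gamma$ is
$$\operatorname{dep}(g)=\sup\{c : g^m\in\gamma_c\Gamma\text{ for some }m\ge1\}.$$

Depth one means that $g$ is nonzero in rational homology. Infinite depth means that $g$ dies in every torsion-free nilpotent quotient.

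**Definition 3.2.** A *marked graph* $(G,C)$ is a graph with a cycle whose nodes are labelled by their positions. A *$k$-blind pair* for $g\in\Gamma$ is a pair $(G,C)\equiv_k(H,D)$ in which $C$ has monodromy $g$ under some homomorphism $\pi(G)\to\Gamma$, while $D$ is contractible. Let $\operatorname{wl}(g)$ be the least $k\ge 1$ for which no $k$-blind pair exists, or $\infty$ if there is no such $k$.

Thus $\operatorname{wl}(g)$ is the order a network needs to tell all cycles with monodromy $g$ from all contractible cycles. The following theorem is proved in Appendices A.2 and A.4.

**Theorem 3.3.** *Let $g$ be an element of an arbitrary group $\Gamma$, and let $c,k\ge1$.*

1. *If $(G,C)\equiv_{2c+1}(H,D)$, then $C$ has depth greater than $c$ in $\pi(G)$ if and only if $D$ has depth greater than $c$ in $\pi(H)$.*
2. *If $\operatorname{dep}(g)>4k$, then $g$ has a $k$-blind pair.*

*Consequently, with infinite values allowed,*
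$$\tfrac14\operatorname{dep}(g)\ \le\ \operatorname{wl}(g)\ \le\ 2\operatorname{dep}(g)+1.$$

The upper bound follows from (1) because homomorphisms do not decrease depth.

*Remark 3.4.* The theorem gives the levels of the hierarchy a topological meaning. Order three detects rational homology, and detecting $c$-fold commutators takes order proportional to $c$.

For the lower bound, we split a copy of $\Gamma$ into commuting copies, one for each answer to a local question about a system of equations. A $c$-fold commutator asks $c$ questions at once. If no $c$ answers fit together, the commutator vanishes, although a network that asks far fewer questions finds no contradiction.

## 4 Covers That No GNN Can See

**Motivation** Suppose that every member of a cycle basis over $\mathbb F_2$ is turned into a clique. Each new edge is homotopic to an old path, and each basis cycle becomes contractible. The new clique complex therefore has zero first homology over $\mathbb F_2$, so its fundamental group has finite abelianization. For a basis obtained from a spanning tree this group is trivial. For other bases it can be any finitely presented perfect group: triangulate a presentation as a clique complex and choose a basis of triangles.

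**Hidden fundamental groups** No order suffices to tell these situations apart. The next theorem, proved in Appendix A.5, uses no marked cycle.

**Theorem 4.1.** *Let $\Gamma$ and $\Gamma/N$ be finitely presented, and suppose that $N/[N,N]$ is a torsion group. For every $k$ there are unlabelled graphs $G\equiv_kH$ such that*
$$\pi(G)\text{ retracts onto }\Gamma,\qquad \pi(H)\cong\Gamma/N.$$
*One can require $\pi(G)\cong\Gamma$ if $N/[N,N]$ is trivial or a $p$-group. More generally, one can require this if $N=N_1\cdots N_t$, where each $N_i$ is the normal closure in $\Gamma$ of a finite set and its abelianization is a $p_i$-group.*

**Discriminative power** The torsion hypothesis is necessary over every residually torsion-free nilpotent group, that is, every group in which all nontrivial elements have finite depth. This class contains the trivial group, free groups, free abelian groups and orientable surface groups. Both statements below are proved in Appendix A.6.

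**Theorem 4.2.** *Suppose that $\pi(H)$ is residually torsion-free nilpotent with first Betti number $r$. If $G\equiv_{3r+7}H$, then there is a surjection $\pi(G)\to\pi(H)$ whose kernel has torsion abelianization.*

**Corollary 4.3.** *Let $\psi:\Gamma\to Q$ be a surjection of finitely presented groups, where $Q$ is residually torsion-free nilpotent with first Betti number $r$. The following are equivalent.*

1. *The kernel of $\psi$ has torsion abelianization.*
2. *For every $k$ there are $G\equiv_kH$ such that $\pi(G)$ surjects onto $\Gamma$ and $\pi(H)\cong Q$.*
3. *Such a pair exists for $k=3r+7$.*

Taking $Q=1$ gives the characterization of invisible deck groups stated in the abstract.

## 5 Examples

**Single cycles** In a free group, the commutator $[a_1,\dots,a_c]$ of distinct basis elements has depth $c$, so detecting it takes order $\Theta(c)$. In $\langle a,t\mid tat^{-1}=a^2\rangle$, the element $a$ has infinite order but lies in every term of the lower central series. No fixed order detects it.

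**Simple connectivity** Every finitely presented perfect group is the exact fundamental group of a graph that is $\equiv_k$ to a simply connected graph. Both graphs then have cycle bases of triangles, and with these bases the cycle-to-clique operation adds no edge. Exact realization also holds for finitely presented groups generated by torsion elements, such as finite groups and Coxeter groups. For these, take the $N_i$ to be normal closures of elements of prime power order.

**Knots** The abelianized commutator subgroup of a knot group $\Gamma$ is torsion-free, with rank equal to the degree of the Alexander polynomial (Crowell, 1963). Hence graphs $G\equiv_kH$ with $\pi(G)\cong\Gamma$ and $\pi(H)\cong\mathbb Z$ exist for every $k$ exactly when that polynomial is trivial. Otherwise order ten always separates them.

## 6 Conclusion

Beyond homology, the WL hierarchy detects unrolled cycles through nilpotent quotients, at an order proportional to the nilpotency class. Any covering group that survives the filling of a cycle basis can be hidden from every fixed order.

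The exact constant in Theorem 3.3 remains open. We also do not know whether the retraction in Theorem 4.1 can always be made an isomorphism. The level-six congruence subgroup of $\mathrm{SL}_3(\mathbb Z)$ is a test case. Finally, our lower bounds use large worst-case graphs, and they do not cover preprocessing outside the hierarchy, such as the choice of a particular cycle basis.

# A Proofs

## A.1 Types and averaging

We use two classical results.

- **Jennings (1955).** If $I$ is the augmentation ideal of $\mathbb Q\Gamma$, then $g-1\in I^{c+1}$ if and only if $\operatorname{dep}(g)>c$.
- **Stallings (1965, Theorem 7.3).** If a homomorphism is bijective on $H_1(-;\mathbb Q)$ and surjective on $H_2(-;\mathbb Q)$, then every element of its kernel has infinite depth.

Fix node tuples $\mathbf a$ in $H$ and $\mathbf a'$ in $G$, possibly empty, that form a winning position for Duplicator. Consider tuples of length at most $k-|\mathbf a|$ in either graph. Two of them have the same *type* if, after adding the fixed prefixes, they form a winning position. A *class* is the set of tuples of one type in one graph. A *selection* is a map between such tuples that omits, repeats or reorders entries.

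**Lemma A.1.** *The same types occur in both graphs. A selection maps each class onto a class, with fibres of equal size, and acts on types in the same way in both graphs. In particular, its linear extension sends class averages to class averages.*

*Proof.* Duplicator's bijection shows that the number of one-node extensions of a tuple to a given type depends only on the type of the tuple. Iterate this, starting from the empty tuple for the first claim and from the retained entries for the second. $\square$

Let $K(G)$ be the $\Delta$-complex whose $i$-cells, for $i\le2$, are the $(i+1)$-tuples of pairwise equal or adjacent nodes. Its fundamental group is $\pi(G)$.

## A.2 Proof of Theorem 3.3(1)

Take noncommuting variables $t_{uv}$ for the directed edges of $G$, put $t_{uu}=0$, and work over $\mathbb Q$ modulo monomials of degree greater than $c$. Let $J$ be the ideal generated by
$$\rho_{uvw}=(1+t_{uv})(1+t_{vw})-(1+t_{uw}),\qquad (u,v,w)\in K(G).$$
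The quotient is $\mathbb Q\Pi/I^{c+1}$, where $\Pi$ is the fundamental group of $K(G)$ with all vertices identified. This group is the free product of $\pi(G)$ and a free group. So $\pi(G)$ is a retract, and $C$ has the same depth in both groups. By Jennings' theorem,
$$\operatorname{dep}(C)>c\iff y_C:=\prod_{uv\in C}(1+t_{uv})-1\in J.$$

The ideal $J$ is spanned by the elements $m\rho_{uvw}m'$, where $m,m'$ are monomials of total degree at most $c-1$. Given the two degrees, such an element is indexed by a tuple of at most $2c+1$ nodes. Let $M$ be the linear map sending each index to its element.

Each index is sent to a signed sum of monomials obtained from it by selections, and its type determines which selections occur. By Lemma A.1, $M$ commutes with averaging over classes. It also has the same matrix on class averages in $G$ and in $H$.

The monomials of $y_C$ involve only uniquely labelled nodes. They are therefore singleton classes, and they correspond to the monomials of $y_D$. If $Mx=y_C$, then averaging gives a solution that is a combination of class averages. The same combination in $H$ solves $Mx=y_D$. The converse is symmetric. $\square$

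## A.3 Local presentations

Consider a system $Ax=b$ over $\mathbb Z_q$ in $n$ variables. For a set $W$ of equations, let $\operatorname{var}(W)$ be the set of variables appearing in them.

**Definition A.2.** The system is *$\kappa$-consistent* if each $W$ with $|W|\le\kappa$ has a nonempty set $\operatorname{Sol}(W)$ of assignments to $\operatorname{var}(W)$ satisfying $W$, such that restriction maps $\operatorname{Sol}(W')$ onto $\operatorname{Sol}(W)$ whenever $W\subseteq W'$.

**Definition A.3.** Fix an integer $s$, a finitely generated group $\Gamma$, and a finite set $\mathcal G$ of functions $\mathbb Z_q^n\to\Gamma$. Assume that:

- $\mathcal G$ is closed under translation of the argument;
- $\mathcal G$ contains constant functions generating $\Gamma$;
- each member depends only on $\operatorname{var}(W)$ for some $W$ with $|W|\le s$.

A *relator* is a pair $(W,w)$, where $|W|\le s$ and $w$ is a nonempty word in members of $\mathcal G^{\pm1}$ depending only on $\operatorname{var}(W)$, such that $w(x)=1$ for every $x$ satisfying $W$. Let $\Pi_b$ be the group with generators $\mathcal G$ and these relators. Let $\Pi_b^L$ use only the relators of length at most $L$. Define $\Pi_0$ and $\Pi_0^L$ likewise from $Ax=0$.

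The constants give homomorphisms from $\Gamma$ to $\Pi_b$ and $\Pi_0$. Evaluation at $x=0$ gives homomorphisms from $\Pi_0$ and $\Pi_0^L$ to $\Gamma$.

**Lemma A.4.** *If $Ax=b$ is $ks$-consistent, then for every $L$ there are graphs $G\equiv_kH$ with $\pi(G)=\Pi_0^L$ and $\pi(H)=\Pi_b^L$. The equivalence persists when the cycle of a constant generator is marked.*

*Proof.* Let $X_0,X_b$ be the presentation complexes, with one disc for each relator $(W,w)$. Their first barycentric subdivisions are regular cell complexes. Let $G,H$ be the comparability graphs of the face posets of these subdivisions. Their clique complexes are the second barycentric subdivisions, so the fundamental groups are as stated.

Assign a *patch* of at most $s$ equations to each cell. The disc $(W,w)$ has patch $W$. A generator has a patch covering the variables on which it depends, chosen as a function of that set of variables. The base point and the constants have the empty patch. A node inherits the patch of the open cell containing it.

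Let $X_b(W)$ consist of the generators depending only on $\operatorname{var}(W)$ and the discs $(W',w)$ with $W'\subseteq W$. Define $X_0(W)$ likewise. For $u\in\operatorname{Sol}(W)$, the translation $f\mapsto f(\cdot-u)$ gives an isomorphism
$$\tau_u:X_0(W)\to X_b(W),$$
and hence an isomorphism of the corresponding induced subgraphs. It preserves patches and fixes the constants. On a cell with patch $W'\subseteq W$, it depends only on the restriction of $u$ to $\operatorname{var}(W')$.

Duplicator maintains $u\in\operatorname{Sol}(W)$, where $W$ is the union of the pebbled patches, so that $\tau_u$ matches the pebbles. When a pair is lifted, she restricts $u$. For each patch $W'$ she extends $u$ to some $u'\in\operatorname{Sol}(W\cup W')$ and maps the nodes with patch $W'$ by $\tau_{u'}$. Together these maps form a bijection, and every move of Spoiler preserves her invariant. $\square$

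The next lemma turns an inconsistency into a commutator identity.

**Lemma A.5.** *Let $P$ and $P_{v,\xi}$ be subgroups of a group, where $1\le v\le n$ and $\xi$ ranges over a finite set $D_v$. Suppose that $P\le\langle P_{v,\xi}:\xi\in D_v\rangle$ for each $v$. Suppose also that for each $\alpha\in\prod_vD_v$ there are:*

- *pairwise commuting subgroups $M_\beta$, indexed by a finite set $S$, whose product contains all the $P_{v,\xi}$;*
- *subsets $S_v\subseteq S$ with $P_{v,\alpha_v}\le\prod_{\beta\in S_v}M_\beta$ and $\bigcap_vS_v=\emptyset$.*

*Then $\gamma_nP=1$.*

*Proof.* Let $\bar P_{v,\xi}$ be the normal closure of $P_{v,\xi}$ in the group generated by all the $P_{v,\xi}$. Commutators of normal subgroups distribute over products, so
$$\gamma_nP\le\prod_\alpha[\bar P_{1,\alpha_1},\dots,\bar P_{n,\alpha_n}].$$
Fix $\alpha$ and write $M_T=\prod_{\beta\in T}M_\beta$. Each $M_T$ is normal in $M_S$, so $\bar P_{v,\alpha_v}\le M_{S_v}$. Also $[M_T,M_{T'}]\le M_{T\cap T'}$. The factor indexed by $\alpha$ therefore lies in $M_\emptyset=1$. $\square$

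A *cylinder* $E$ is a partial assignment. We write $|E|$ for its number of variables and $1_E$ for its indicator function. For an integer-valued function $f$ and $a\in\Gamma$, let $a^f$ be the function $x\mapsto a^{f(x)}$. Elements and subgroups indexed by an incompatible union of cylinders are understood to be trivial.

## A.4 Proof of Theorem 3.3(2)

Put $c=4k+1$ and choose $m\ge2$ with $g^m\in\gamma_c\Gamma$. This holds in a finitely generated subgroup, so we may assume that $\Gamma$ has a finite generating set $\mathcal A$ containing $g$.

**The system** Use variables $x_{uv}\in\mathbb Z_m$ for $1\le u<v\le c$, and write $x_{vu}=-x_{uv}$. Equation $v$ is
$$\sum_{u\ne v}x_{vu}=b_v,\qquad b=(1,0,\dots,0).$$
The sum of the equations is $0=1$, so there is no solution. The system is nevertheless $(c-1)$-consistent, with $\operatorname{Sol}(W)$ the set of all solutions of $W$. Indeed, to add an equation $v$ to $W$, adjust $x_{vu}$ for some $u\notin W\cup\{v\}$.

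Take $s=4$. Let $\mathcal G$ consist of the functions $a^{1_E}$, where $a\in\mathcal A$ and the variables of $E$ are covered by at most three equations. For each such $E$, sending $a$ to $a^{1_E}$ defines a homomorphism $\Gamma\to\Pi_b$. We write it as $h\mapsto h_E$ and call its image $\Gamma_E$. Let $D_v$ be the set of assignments to the variables of equation $v$ that satisfy it.

**Commutators vanish** Fix $B\in D_1\cup\dots\cup D_c$. We apply Lemma A.5 with $P=\Gamma_B$ and $P_{v,\xi}=\Gamma_{B\cup\xi}$. The first hypothesis follows from the relation
$$h_B=\prod_{\xi\in D_v}h_{B\cup\xi}.$$

Since there is no global solution, every $\alpha$ has entries $\alpha_u,\alpha_v$ that disagree on $x_{uv}$. For $\beta\in\mathbb Z_m$ put
$$M_\beta=\langle\Gamma_{B\cup\xi\cup\{x_{uv}=\beta\}}:\xi\in D_1\cup\dots\cup D_c\rangle.$$
Generators of different $M_\beta$ commute. Their functions are nontrivial on disjoint sets, and four equations cover their variables: one for $B$, one for each $\xi$, and one for $x_{uv}$.

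Splitting along $x_{uv}$ shows that $\prod_\beta M_\beta$ contains every $P_{w,\xi}$. The groups $P_{u,\alpha_u}$ and $P_{v,\alpha_v}$ lie in two different factors. Hence $\gamma_c\Gamma_B=1$, and in particular $g_B^m=1$.

**Torsion vanishes** The elements $g_B$ commute, so they generate an abelian group of exponent dividing $m$. In this group put
$$y_{vu}=\prod_{B\in D_v}g_B^{B(x_{vu})}=\prod_{\beta\in\mathbb Z_m}g_{\{x_{vu}=\beta\}}^{\,\beta}.$$
The first expression gives $\prod_uy_{vu}=g^{b_v}$. The second gives $y_{uv}=y_{vu}^{-1}$. Multiplying over $v$ yields $g=1$ in $\Pi_b$.

This identity follows from finitely many relators, so it holds in some $\Pi_b^L$. Apply Lemma A.4 and mark the cycle of the constant generator $g$. It is contractible in $H$, and evaluation at $0$ gives it monodromy $g$ in $G$. $\square$

## A.5 Proof of Theorem 4.1

We must now control every auxiliary generator. This requires equations that determine all their variables.

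**Lemma A.6.** *For every squarefree $q\ge2$ and every $\kappa$, there is a $\kappa$-consistent system $Ax=b$ over $\mathbb Z_q$ such that:*

1. *each equation has at most five variables;*
2. *the entries of $Ax$ span all linear forms;*
3. *the entries of $Ax-b$ span all affine forms.*

*Proof.* For large $n$, take $n^2$ rows of the form $x_{i_1}+x_{i_2}+x_{i_3}-x_{i_4}-x_{i_5}$, with all indices independent and uniform.

If $t$ rows contain fewer than $3t$ distinct indices, then at least $2t+1$ draws repeat an earlier draw. The probability that this happens for some set of $t\le10\kappa$ rows is at most
$$\sum_{t=1}^{10\kappa}n^{2t}2^{5t}(5t/n)^{2t+1}=o(1).$$
If it does not happen, any $t\le10\kappa$ rows have at least $2\cdot3t-5t=t$ indices that occur exactly once.

Fix a prime $p\mid q$. No nonzero constant vector lies in the kernel modulo $p$, since the coefficients of each row sum to one. At most $p(np)^d$ vectors differ from their most common value in exactly $d\ge1$ places. Each row is nonzero on such a vector with probability at least $d/n$. So the kernel is nonzero with probability at most $\sum_{d\ge1}p(np)^de^{-dn}=o(1)$.

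Fix $A$ with both properties. Choose $b$ outside its image modulo every $p\mid q$, which is possible because $n^2>n$. Conditions (1) to (3) follow.

By the Chinese remainder theorem, it suffices to prove consistency modulo each $p$. For $|W|\le\kappa$, let $\Lambda_W$ be the set of row combinations $\lambda$ that have at most $5\kappa$ nonzero entries and for which $\lambda A$ is supported in $\operatorname{var}(W)$. A combination of exactly $t\le10\kappa$ rows has at least $t$ nonzero coefficients, and $|\operatorname{var}(W)|\le5\kappa$. Hence $\Lambda_W$ is a subspace, and $\lambda\mapsto\lambda A$ is injective on it.

Let $\operatorname{Sol}(W)$ consist of the assignments $u$ with $\lambda Au=\lambda b$ for all $\lambda\in\Lambda_W$. This set is nonempty, and its members satisfy $W$. For $W\subseteq W'$, view $u\in\operatorname{Sol}(W)$ as a functional on the forms supported in $\operatorname{var}(W)$. It agrees with the functional $\lambda A\mapsto\lambda b$ on $\Lambda_{W'}A$ over their common domain $\Lambda_WA$. A common extension gives a member of $\operatorname{Sol}(W')$ restricting to $u$. $\square$

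**The presentation** Since $\Gamma/N$ is finitely presented, $N$ is the normal closure of a finite set $\mathcal A$. Choose a squarefree $q\ge2$ and $j\ge1$ with $a^{q^j}\in[N,N]$ for all $a\in\mathcal A$. If $N/[N,N]$ is trivial or a $p$-group, take $q$ prime. Put
$$R_0=10j+3,\qquad R=15j+5,\qquad s=4R,$$
and take a $ks$-consistent system from Lemma A.6.

Write $[z]\in\{0,\dots,q-1\}$ for the representative of $z\in\mathbb Z_q$. For $r\in\{R_0,R\}$, let $\mathcal G_r$ consist of the functions
$$a^{q^i\ell1_E},\qquad a\in\mathcal A,\quad 0\le i<j,\quad |E|\le r+5i,$$
where $\ell$ is the constant $1$ or a function $[x_v-\xi]$ with $\xi\in\mathbb Z_q$. Let $\mathcal G$ consist of $\mathcal G_R$ and finitely many constants generating $\Gamma$.

We work in $\Pi=\Pi_b$ or $\Pi=\Pi_0$. Every variable appears in an equation. So a word involving fewer than $s$ variables is trivial in $\Pi$ if it evaluates to $1$ everywhere, or on all solutions of a single equation. Every relation invoked below involves at most $2(R+5j)<s$ variables.

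For $h\in N$ and $|E|\le R$, write $h$ as a product of conjugates of members of $\mathcal A^{\pm1}$, and replace each $a$ by $a^{1_E}$. This gives a well-defined element $h_E\in\Pi$ representing the function $h^{1_E}$.

Call a cylinder $B$ *refuted* in either of the following cases:

- $\Pi=\Pi_b$ and $B$ is empty;
- $\Pi=\Pi_0$, $q$ is prime, and $B=\{x_v=\xi\}$ with $\xi\ne0$.

Let $P_r(B)$ be generated by the $\Gamma$-conjugates of those members of $\mathcal G_r$ whose cylinder $E$ extends $B$. We will show that for refuted $B$ this group is both perfect and nilpotent.

**Step 1: linear algebra** Fix a cylinder $B$ with $|B|\le1$, and fix $a$, $i$ and $E\supseteq B$ as in $\mathcal G_R$. Write $t_\ell=a^{q^i\ell1_E}$. For each $F$ extending $E$ by at most five variables, we define an element $z_F$ representing $a^{q^{i+1}1_F}$.

If $i+1<j$, this function is itself a generator. If $i+1=j$, then $|F|\le R+5j=2R_0-1$. Thus $F=F'\cup F''$, where both parts extend $B$ and have size at most $R_0$. Write $a^{q^j}=\prod[h,h']$ with $h,h'\in N$, and set
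$$z_F=\prod[h_{F'},h'_{F''}]\in[P_{R_0}(B),P_{R_0}(B)].\tag{1}$$

The $t_\ell$ and $z_F$ commute pairwise, because their functions take values in $\langle a\rangle$. Let $T$ be the group they generate, and let $T_0$ be generated by the $z_F$.

Suppose that an integer combination $\sum n_\ell\ell$ involves at most five variables and is divisible by $q$ throughout $E$. Splitting $E$ along these variables shows that $\prod t_\ell^{n_\ell}\in T_0$. The same holds if the variables are those of one equation and divisibility is required only on its solutions.

Consequently, $1\mapsto t_1$ and $x_v\mapsto t_{[x_v]}$ define a surjection from the affine forms over $\mathbb Z_q$ onto $T/T_0$. It kills each equation, and it kills $x_v-\xi$ whenever $E$ assigns $\xi$ to $x_v$. By Lemma A.6,
$$T=\langle t_1,T_0\rangle,\qquad\text{and }T=T_0\text{ if }B\text{ is refuted}.\tag{2}$$

For refuted $B$, downward induction on $i$ using (1) and (2) gives
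$$P_R(B)\le[P_{R_0}(B),P_{R_0}(B)].$$
Since $P_{R_0}(B)\le P_R(B)$, the two groups coincide and are perfect. Call this group $P$.

**Step 2: nilpotency** Let $y$ range over the defining generators of $P_{R_0}(B)$. Each involves at most $R_0+5j-4$ variables. For a cylinder $Y$ with $|Y|\le6$, put
$$y|_Y=\prod_F\big(y(F)\big)_F,$$
where $F$ ranges over the extensions of $Y$ to the variables of $y$. This is defined because $|F|\le R_0+5j+2=R$. It represents the function equal to $y$ on $Y$ and to $1$ elsewhere.

Apply Lemma A.5 with $P_{v,\xi}$ generated by the elements $y|_{\{x_v=\xi\}}$. The first hypothesis holds because $y=\prod_\xi y|_{\{x_v=\xi\}}$. Fix $\alpha\in\mathbb Z_q^n$. If $\alpha$ does not extend $B$, then some $P_{v,\alpha_v}$ is trivial. The second hypothesis then holds with the single factor $\Pi$ and $S_v=\emptyset$.

Otherwise $\alpha$ violates an equation, since $Ax=b$ has no solution and $Ax=0$ has only the zero solution. Let $U$ be the variable set of this equation, and let $S$ be its set of satisfying assignments. For $\beta\in S$, let $M_\beta$ be generated by all the elements $y|_{\beta\cup\{x_v=\xi\}}$. These groups commute pairwise, and the equation gives
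$$y|_{\{x_v=\xi\}}=\prod_{\beta\in S}y|_{\beta\cup\{x_v=\xi\}}.$$
Take $S_v=\{\beta:\beta_v=\alpha_v\}$ for $v\in U$, and $S_v=S$ otherwise. Their intersection is empty because $\alpha$ violates the equation. Thus $\gamma_nP=1$. As $P$ is perfect,
$$P_R(B)=1\quad\text{for every refuted }B.\tag{3}$$

**Step 3: identifying the groups** In $\Pi_b$, (3) kills all of $\mathcal G_R$, including the constants in $\mathcal A$. So $\Gamma/N$ surjects onto $\Pi_b$. Conversely, each generator is constant modulo $N$, and by consistency each relator evaluates to $1$ somewhere. Reduction modulo $N$ therefore defines an inverse map. Hence $\Pi_b\cong\Gamma/N$.

The group $\Pi_0$ retracts onto $\Gamma$ by evaluation at $0$. Suppose that $q$ is prime. By (3), a generator is trivial whenever its cylinder assigns a nonzero value. Now use
$$a^{q^i}=\prod_Ea^{q^i1_E},$$
where $E$ ranges over the assignments to a fixed set of at most $R+5i$ variables. It shows that all generators with $\ell=1$ lie in $\Gamma$. So do all the $z_F$, and then by (2) so do all the $t_\ell$. Hence $\Pi_0\cong\Gamma$.

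Since $\mathcal G$ is finite and both $\Gamma$ and $\Gamma/N$ are finitely presented, these conclusions hold for $\Pi_0^L$ and $\Pi_b^L$ once $L$ is large. Lemma A.4 supplies the graphs.

Finally, suppose that $N=N_1\cdots N_t$ as in the theorem. Perform the construction for each $N_i$, using a common set of constants and a common large $L$. Glue the complexes along their common subcomplex $X_0(\emptyset)=X_b(\emptyset)$, which has fundamental group $\Gamma$. Van Kampen's theorem gives fundamental groups $\Gamma$ and $\Gamma/N$. Every $\tau_u$ fixes the common subcomplex, so Duplicator can play the $t$ strategies independently. $\square$

## A.6 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Put $k=3r+7$. All chains and homology are rational.

Take a winning position $(\mathbf a,\mathbf a')$ with $1\le|\mathbf a|\le k-3$. The types of cells form a $\Delta$-complex $Z_{\mathbf a}$, with maps
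$$K(H)\longrightarrow Z_{\mathbf a}\longleftarrow K(G).$$
Lemma A.1 gives three facts.

- **(a)** Both maps are surjective on fundamental groups. Edge paths lift, and the first pebbled node is alone in its class.
- **(b)** Both maps have chain sections, sending a type to its class average. They are therefore surjective on homology.
- **(c)** If $|\mathbf a|\le k-6$, every nonzero homology class of either complex survives in the quotient obtained by additionally pebbling some 2-cell $\sigma$ of that complex.

To prove (c), let $P_\sigma$ average over the classes obtained by pebbling $\sigma$. It is an orthogonal projection that commutes with every face map and factors through the refined quotient. Every cell is fixed by some $P_\sigma$. Thus $\sum_\sigma P_\sigma$ is positive definite in each degree, and hence is a chain automorphism. A homology class killed by every $P_\sigma$ must be zero.

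Facts (b) and (c) also hold after pulling back any cover of $Z_{\mathbf a}$ to all these complexes. Indeed, the operators commute with each face map and act within the finite fibres over cells of $Z_{\mathbf a}$. They therefore lift, as does the inverse of their sum.

Start with one pebbled node and apply (c) in $H$ at most $r$ times. Each application shrinks the kernel on first homology. We reach $|\mathbf a|\le3r+1$ with $H_1(K(H))\cong H_1(Z_{\mathbf a})$.

The second homology of a complex surjects onto that of its fundamental group. So (b) lets us apply Stallings' theorem to $\pi(H)\to\pi_1(Z_{\mathbf a})$. The kernel is trivial, because nontrivial elements of $\pi(H)$ have finite depth. By (a), this map is an isomorphism, and we obtain a surjection $\pi(G)\to\pi(H)$. Call its kernel $N$.

Pull back the universal cover of $Z_{\mathbf a}$. The resulting cover of $K(H)$ is simply connected, and that of $K(G)$ has fundamental group $N$. By (c), a nonzero class in $H_1(N;\mathbb Q)$ would survive in the pullback of some refined quotient. Duplicator can match the three extra pebbles in $H$, so the same complex is a quotient of the cover of $K(H)$. By (b) its first homology is zero, a contradiction. Hence $N/[N,N]$ is torsion. $\square$

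*Proof of Corollary 4.3.* Theorem 4.1 shows that (1) implies (2), and (2) clearly implies (3).

Assume (3). Theorem 4.2 gives a normal subgroup $N$ of $\pi(G)$ with torsion abelianization and $\pi(G)/N\cong Q$. Every nilpotent quotient of $N$ is torsion, so the composite $\pi(G)\to\Gamma\to Q$ kills $N$. It therefore induces a surjection $Q\to Q$.

The group $Q$ is finitely generated and residually finite, so this surjection is an isomorphism by Mal'cev's theorem. Thus $\ker\psi$ is the image of $N$, and its abelianization is torsion. $\square$
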